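# Optimal Bounds for Diversified Batch Selection with an Approximate Subproblem Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch selection on a combinatorial space relies on a solver, often a learned policy, that maximizes marginal gains only up to a factor $\alpha$. For an acquisition function with submodularity ratio $\gamma$ plus a metric sum-dispersion, Lee, Song and Cho (2024) proved the approximation ratio $\alpha\gamma/2$. We determine the best possible ratio, up to $O(1/n)$ for batch size $n$, for every convex class of metrics. It equals $\min\{1-e^{-\alpha\gamma},\rho\}$, where $\rho$ is the root of a one-variable equation determined by the class. For general metrics $\rho=\alpha/2$, and for negative-type metrics such as the Hamming distance $\rho=\alpha/(2-\alpha)$. If the solver stays accurate when the gain forced by the triangle inequality is subtracted from its reward, these values rise to $\alpha/(1+\alpha)$ and $\alpha$. One algorithm attains all of them within a factor $1-\epsilon$, using $O(n\log n/\epsilon)$ calls to a solver that is accurate only on average. The matching impossibility result holds for all randomized black-box algorithms that inspect a vanishing fraction of the search space.

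## 1. Introduction

In active learning for sequence or molecule design, each round selects $n$ candidates from a space $\mathcal X$ that is too large to enumerate. A good batch should score well under an acquisition function $s$ and should also be diverse, which leads to the objective $s+\lambda\,\mathrm{div}$. Since even a single greedy step is intractable, Lee et al. (2024) delegate these steps to a trained policy. Their Theorem 3.10 shows that $\alpha$-approximate steps give the ratio $\alpha\gamma/2$, extending the ratio $1/2$ of Borodin et al. (2017). Without diversity, their Theorem 3.9 gives $1-e^{-\alpha\gamma}$.

These results leave open how much of the loss is forced by the solver. An inexact solver may never reveal an optimal candidate, so some loss should persist however often it is called. We compute this loss. Our contributions are as follows:

- We give an algorithm that obtains at once the factor $1-e^{-\alpha\gamma}$ on the acquisition term, $\alpha$ on a modular term, and an explicit factor $\rho$ on the diversity term (Theorem 3.2).
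- We prove that the three factors are optimal for every convex class of metrics and every balance between the three terms (Theorem 3.3).
- We show that, for general metrics, the optimal ratio is approached with only $n$ solver calls, the number used by Lee et al. (Theorem 3.5).

For example, when $\alpha=\gamma=0.8$ and $n$ is large, the ratio improves from $0.32$ to $0.40$ for general metrics. It improves to $0.44$ with the subtracted baseline, and to $0.47$ for the Hamming distance.

## 2. Preliminaries

### 2.1. Diversified Subset Selection

Let $\mathcal X$ be a finite set with a metric $d$, and let $3\le n\le|\mathcal X|$. We write $B+x$ and $B-x$ for insertion and deletion, and set

$$\Delta_g(x\mid B)=g(B+x)-g(B),\qquad d(A,B)=\sum_{x\in A}\sum_{y\in B}d(x,y),\qquad \mathrm{div}(B)=\tfrac12 d(B,B).$$

The goal is to maximize, over $|B|\le n$,

$$a(B)=s(B)+\ell(B)+\lambda\,\mathrm{div}(B).$$

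Here $\lambda>0$, $s$ is non-negative and monotone, and $\ell(B)=\sum_{x\in B}\ell(x)$ with $\ell\ge0$. The term $\ell$ represents distances to previously evaluated candidates. It may also be absorbed into $s$, as in Lee et al. (2024). We assume $s(\emptyset)=0$, since adding a non-negative constant to $s$ preserves our guarantees.

**Definition 2.1.** (Submodularity Ratio; Das & Kempe, 2011) The function $s$ has submodularity ratio at least $\gamma\in(0,1]$ if $\sum_{x\in P}\Delta_s(x\mid R)\ge\gamma\,(s(R\cup P)-s(R))$ for all disjoint $R,P$ of size at most $n$.

For an $n$-subset $O$, monotonicity then gives

$$\sum_{x\in O}\Delta_s(x\mid R)\ge\gamma\,(s(O)-s(R)).\tag{1}$$

Our guarantees use (1) only for sets $R$ contained in a batch that the algorithm visits.

### 2.2. Subproblems and Solvers

**Definition 2.2.** (Subproblem) Fix a *centering level* $\sigma\in[0,1]$. A subproblem consists of a set $Y\subsetneq\mathcal X$ and a reward on $\mathcal X\setminus Y$ of the form

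$$r(x)=\sum_{R\subseteq Y}w_R\,\Delta_s(x\mid R)+u\,\ell(x)+\sum_{y\in Y}v_y\,d(x,y)-b,$$

where $w_R,u,v_y\ge0$ and $0\le b\le\sigma\inf_z\sum_{y\in Y}v_y\,d(z,y)$. The infimum is over all pseudometric extensions of $(Y,d)$ by one point $z$.

Every such reward is non-negative. The level $\sigma=0$ allows non-negative combinations of marginal gains, and includes the subproblems in Theorem 3.10 of Lee et al. The level $\sigma=1$ also allows subtracting the diversity gain that the triangle inequality grants to every candidate. Some restriction on rewards is necessary, because an $\alpha$-approximate maximizer of $r^k$ is an $\alpha^{1/k}$-approximate maximizer of $r$.

**Definition 2.3.** (Accuracy) Let $\alpha\in(0,1]$ and $\xi\ge0$. A solver is *$\alpha$-approximate* if it always returns $x\notin Y$ with $r(x)\ge\alpha\max r$. It is *$(\alpha,\xi)$-accurate on average* in a run with rewards $r_0,\dots,r_{T-1}$ and answers $x_0,\dots,x_{T-1}$ if

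$$\frac1T\sum_{j=0}^{T-1}\mathbb E\big[\alpha\max r_j-r_j(x_j)\big]\le\xi .$$

For a fixed $\alpha$, a larger $\sigma$ asks more of the solver, so we track both parameters. Throughout, $\tau:=\sigma(1-\alpha)$.

### 2.3. Classes of Metrics

Let $D_N(u,v,c)$ be the distance on two blocks of $N$ points that equals $u$ between distinct points of the first block, $v$ between distinct points of the second, and $c$ across the blocks.

**Definition 2.4.** (Convex Class and Profile) A *convex class* $\mathcal K$ assigns to every finite set a closed convex cone of pseudometrics. We require that $\mathcal K$ has a nonzero member, and that $d(\varphi(\cdot),\varphi(\cdot))\in\mathcal K$ whenever $d\in\mathcal K$ and $\varphi$ maps a finite set into the domain of $d$. The *profile* of $\mathcal K$ is

$$c_{\mathcal K}(v)=\min\{c: D_N(1,v,c)\in\mathcal K\text{ for all }N\},\qquad v\ge0 .$$

Examples are all pseudometrics, the $\ell_1$-embeddable ones, and those of *negative type*, which satisfy $\sum_{x,y}z_xz_y\,d(x,y)\le0$ whenever $\sum_xz_x=0$. Hamming and Jaccard distances are of negative type. For $K\ge1$, another example consists of the pseudometrics $d$ *within distortion $K$* of negative type, meaning that $d'\le d\le Kd'$ for some $d'$ of negative type.

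## 3. Methods

### 3.1. The Diversity Factor

We first define the constant that governs both bounds.

**Proposition 3.1.** *For every convex class $\mathcal K$, the equation*

$$(2-\tau)\,\rho=2\alpha\,c_{\mathcal K}(\rho)\tag{2}$$

*has a unique root $\rho\ge0$. It lies in $(0,1]$, and for the classes above it is given by Table 1.*

**Table 1.** The optimal diversity factor $\rho$.

| Class | General $\sigma$ | $\sigma=0$ | $\sigma=1$ |
|---|---|---|---|
| All metrics | $\frac{\alpha}{2-\tau}$ | $\frac\alpha2$ | $\frac{\alpha}{1+\alpha}$ |
| Negative type, or $\ell_1$ | $\frac{\alpha}{2-\tau-\alpha}$ | $\frac{\alpha}{2-\alpha}$ | $\alpha$ |
| Within distortion $K$ | $\max\{\frac{\alpha}{2-\tau},\frac{\alpha}{K(2-\tau)-\alpha}\}$ | $\max\{\frac\alpha2,\frac{\alpha}{2K-\alpha}\}$ | $\max\{\frac{\alpha}{1+\alpha},\frac{\alpha}{K+(K-1)\alpha}\}$ |

To interpret (2), take optimal candidates at mutual distance $1$ and decoys at mutual distance $\rho$, with the two groups as close as the class permits. Equation (2) says that, given a batch of decoys, one more decoy is exactly $\alpha$-approximate.

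### 3.2. Greedy Resampling

Let $B_t$ retain each element of $B$ independently with probability $t$, and let $F_B(t)=\mathbb E\,s(B_t)$. For parameters $\beta>0$ and $\kappa\ge1$, define

$$\Psi(B)=\int_0^1e^{\beta(t-1)}\frac{F_B(t)}{t}\,dt,\qquad \mathrm{div}_\sigma(B)=\Big(1-\sigma+\sigma\frac{n-1}{|B|-1}\Big)\mathrm{div}(B),$$

with $\mathrm{div}_\sigma(B)=0$ when $|B|\le1$. The function $\Psi$ is a potential of the kind introduced by Filmus and Ward (2014). We guide the solver by the single monotone set function

$$H=\Psi+\ell+\frac\lambda\kappa\,\mathrm{div}_\sigma .$$

For $|C|=n-1$ and $x\notin C$, we have $F_{C+x}(t)-F_C(t)=t\,\mathbb E\Delta_s(x\mid C_t)$. Hence

$$\Delta_H(x\mid C)=\int_0^1e^{\beta(t-1)}\,\mathbb E\Delta_s(x\mid C_t)\,dt+\ell(x)+\frac\lambda\kappa\Big(d(x,C)-\sigma\frac{\mathrm{div}(C)}{n-2}\Big).\tag{3}$$

By Lemma A.1, this is a subproblem at level $\sigma$ with $Y=C$.

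> **Algorithm 1** Greedy Resampling
>
> **Input:** a solver, parameters $\beta,\kappa$, and a number of steps $T$.
>
> 1. Let $A_0$ be any $n$-subset.
> 2. For $j=0,\dots,T-1$: draw $y_j$ uniformly from $A_j$, obtain $x_j$ from the solver for the reward $\Delta_H(\cdot\mid A_j-y_j)$, and set $A_{j+1}=A_j-y_j+x_j$.
> 3. Return the batch $\hat B$ among $A_0,\dots,A_T$ with the largest value of $a$.

Every answer is accepted, and $x_j=y_j$ is allowed. Let $h_n=1+\frac12+\dots+\frac1n$.

**Theorem 3.2.** *Let $d\in\mathcal K$ and let $\rho$ solve (2). There are $\kappa_n\in[1,2]$ and $\rho_n\ge\frac{n-3}{n+3}\rho$, depending only on $\mathcal K,\alpha,\sigma,n$, with the following property. Run Algorithm 1 with $\beta=\alpha\gamma$, $\kappa=\kappa_n$ and $T\ge nh_n/\epsilon$. If the solver is $(\alpha,\xi)$-accurate on average, then for every $n$-subset $O$,*

$$\mathbb E\,a(\hat B)\ge(1-\epsilon)\Big[(1-e^{-\alpha\gamma})\,s(O)+\alpha\,\ell(O)+\rho_n\,\lambda\,\mathrm{div}(O)\Big]-n\xi .$$

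*For all metrics one may take $\kappa_n=2-\tau$ and $\rho_n=\alpha/\kappa_n$. For negative type one may take $\kappa_n=2-\tau-\alpha(1-\frac1n)$ and $\rho_n=\alpha(1-\frac1n)/\kappa_n$.*

*More generally, any $\beta\ge\alpha\gamma$ and $\kappa\ge\kappa_n$ give the same bound with the factors $\alpha\gamma(1-e^{-\beta})/\beta$, $\alpha$ and $\rho_n\kappa_n/\kappa$.*

**Unknown parameters.** Increasing $\beta$ and $\kappa$ by at most $\epsilon$ multiplies each factor by at least $1-\epsilon$. Thus $O(\epsilon^{-2})$ runs on a grid in $(0,1]\times[1,2]$ remove the need to know $\alpha$, $\gamma$ or $\mathcal K$.

**Sampled rewards.** Let $M=\max_{|B|=n}a(B)$. The integral in (3) is the mean of a random variable in $[0,M]$. Replace it by an average over $k$ independent samples of $(t,C_t)$, which again gives a subproblem. By Hoeffding's maximal inequality, the expected largest error over $x$ is at most $M\sqrt{\ln(2|\mathcal X|)/(2k)}$. An $\alpha$-approximate solver for the sampled reward is therefore $(\alpha,\xi)$-accurate for (3), with $\xi$ equal to twice this quantity. Taking $k\ge2n^2\epsilon^{-2}\ln(2|\mathcal X|)$ gives $n\xi\le\epsilon M$.

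**Learned solvers.** The solver may change during the run. For example, it may be a set-conditioned policy trained online. If its expected average regret against some $\alpha$-approximate policy is at most $\xi$, then Definition 2.3 holds and the theorem applies, whether or not training converges.

### 3.3. A Matching Impossibility Result

A *black-box algorithm* sees $\mathcal X$ as a set of labels. It may evaluate $s$, $\ell$ and $d$ anywhere, pose subproblems at level $\sigma$ adaptively, and use randomness and unlimited computation. It has *budget* $Q$ if at most $Q$ distinct candidates occur in its evaluations, its sets $Y$, the solver's answers and its output. Algorithm 1 has budget $n+T$.

**Theorem 3.3.** *Fix $\mathcal K,\alpha,\gamma,\sigma,n,\lambda$, numbers $S,L\ge0$ and $D>0$, and a space with $|\mathcal X|>Qn$. For every black-box algorithm with budget $Q$, there are an instance with $d\in\mathcal K$ and submodularity ratio at least $\gamma$, and a deterministic $\alpha$-approximate solver, with the following properties. An optimal batch $O$ has $s(O)=S$, $\ell(O)=L$ and $\mathrm{div}(O)=D$, and the output $\hat B$ satisfies*

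$$\mathbb E\,a(\hat B)\le\Big(1-\big(1-\tfrac{\alpha\gamma}{n}\big)^n\Big)S+\alpha L+\rho\lambda D+\frac{Qn}{|\mathcal X|}\,a(O).$$

Since $S,L,D$ are arbitrary, no factor can be improved by giving up part of another.

**Corollary 3.4.** *With an $\alpha$-approximate solver, the best approximation ratio of black-box algorithms whose budget is independent of $|\mathcal X|$ is $\min\{1-e^{-\alpha\gamma},\rho\}\pm O(1/n)$.*

*Proof.* Theorem 3.2 attains this value because $\alpha\ge1-e^{-\alpha\gamma}$. For the converse, let $|\mathcal X|\to\infty$ in Theorem 3.3, once with $S=L=0$ and once with $S=1$, $L=0$ and $D\to0$. ∎

The limiting ratio exceeds $\alpha\gamma/2$ for all metrics unless $\gamma=1$ and $\tau=0$, and it always does so for negative type. For negative type it equals $1-e^{-\alpha\gamma}$ whenever $\sigma=1$ or $\alpha\ge2/3$. In those cases, adding diversity causes no asymptotic loss in the ratio.

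### 3.4. A Single Pass for General Metrics

For general metrics the batch can be built without deletions. Absorb $\ell$ into $s$ and fix $\beta\in[\alpha\gamma,1]$. Define

$$w_i=(1-\beta/n)^{n-1-i},\qquad v_0=0,\qquad v_i=\prod_{j=i}^{n-2}\Big(1+\frac\tau j\Big)\quad(1\le i\le n-1).$$

Start from $G_0=\emptyset$. For $i=0,\dots,n-1$, form $G_{i+1}$ by adding to $G_i$ the solver's answer for

$$r_i(x)=w_i\,\Delta_s(x\mid G_i)+\lambda v_i\big(d(x,G_i)-b_i\big),$$

where $b_0=b_1=0$ and $b_i=\sigma\,\mathrm{div}(G_i)/(i-1)$ for $i\ge2$.

**Theorem 3.5.** *If the solver is $\alpha$-approximate, then for every $n$-subset $O$,*

$$a(G_n)\ge\frac{\alpha\gamma}{\beta}\Big(1-\big(1-\tfrac\beta n\big)^n\Big)s(O)+\frac{\alpha(1-\tau/n)}{2-\tau}\,\lambda\,\mathrm{div}(O).$$

At $\beta=\alpha\gamma$, the first factor matches Theorem 3.3 for every $n$. The second factor is always at least $\alpha/2$. The proofs of Proposition 3.1 and the three theorems are in Appendix A.

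## 4. Related Works

**Max-sum diversification.** Borodin et al. (2017) obtained the ratio $1/2$ for a submodular function plus a metric dispersion, building on Ravi et al. (1994). For negative type, Cevallos et al. (2016) obtained $1-1/e$ on the submodular part together with $1-O(1/n)$ on the dispersion. They added the dispersion to the potentials of Filmus and Ward (2014) and Sviridenko et al. (2017), and $H$ follows this pattern. Their result assumes $\alpha=\gamma=1$. Zadicario and Milo (2026) analyze local search with noisy, possibly non-improving swaps, at a ratio near $1/2$.

**Weak submodularity.** Das and Kempe (2011) proved the factor $1-e^{-\gamma}$, and Harshaw et al. (2019) showed that it is optimal. The weights $w_i$ come from the distorted greedy algorithm of the latter paper. Thiery and Ward (2022) studied non-oblivious local search under a two-sided condition. The rule of deleting a random element and then choosing the best insertion appears in Fu et al. (2026), who obtain $1-e^{-\gamma}-\epsilon$ with exact maximization and no diversity term. Lemma A.3 is a fixed-potential counterpart of that guarantee.

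**Approximate solvers.** Goundan and Schulz (2007) proved the factor $1-e^{-\alpha}$ for submodular functions. Ross et al. (2013) reduced submodular list prediction to no-regret learning of one policy, which motivates our notion of average accuracy. For dispersion alone, Gao et al. (2022) use approximate farthest insertion on implicit spaces. Austrin et al. (2024) adapt the local search of Cevallos et al. to approximate farthest-point oracles in Hamming space. We do not claim the achievability of the $\sigma=0$ factors for dispersion alone, in general or Hamming metrics, as new. To our knowledge, the joint guarantee for an inexact solver, the centered factors, and the optimality of (2) for every convex class have not appeared before. Our use of a symmetrized instance is in the spirit of Vondrák (2013).

## 5. Conclusion

We determined the loss caused by an approximate solver in diversified batch selection. The acquisition term retains the factor $1-e^{-\alpha\gamma}$ that it has on its own. The diversity term retains a factor that depends on the metric class and the solver, but not on $\gamma$. A gap of order $1/n$ remains in general. The impossibility result does not cover methods that exploit the encoding of candidates or use rewards outside Definition 2.2, and we have not evaluated the algorithms empirically.

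## References

- Austrin, P., Bercea, I. O., Goswami, M., Limaye, N., and Srinivasan, A. Algorithms for the Diverse-$k$-SAT problem: the geometry of satisfying assignments. arXiv:2408.03465, 2024.
- Borodin, A., Jain, A., Lee, H. C., and Ye, Y. Max-sum diversification, monotone submodular functions, and dynamic updates. *ACM Trans. Algorithms*, 2017.
- Cevallos, A., Eisenbrand, F., and Zenklusen, R. Local search for max-sum diversification. arXiv:1607.04557, 2016.
- Das, A. and Kempe, D. Submodular meets spectral. *ICML*, 2011.
- Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- Fu, S., Qiao, Y., Tao, D., Wan, Z., and Zhang, Q. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.
- Gao, J., Goswami, M., Karthik C. S., Tsai, M.-T., Tsai, S.-Y., and Yang, H.-T. Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028, 2022.
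- Goundan, P. R. and Schulz, A. S. Revisiting the greedy approach to submodular set function maximization. Manuscript, 2007.
- Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity. *ICML*, 2019.
- Lee, D., Song, H. O., and Cho, K. Training greedy policy for proposal batch selection in expensive multi-objective combinatorial optimization. *ICML*, 2024.
- Ravi, S. S., Rosenkrantz, D. J., and Tayi, G. K. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 1994.
- Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. *ICML*, 2013.
- Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- Thiery, T. and Ward, J. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022.
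- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Zadicario, R. and Milo, T. Fast and private max-sum diversification. arXiv:2607.17196, 2026.

## A. Mathematical Details

### A.1. Proof of Proposition 3.1

**Shape of the profile.** Pulling back a nonzero member of $\mathcal K$ along maps onto two points at positive distance shows that $\mathcal K$ contains every cut pseudometric. The distance $D_N(1,v,\frac{1+v}2)$ is the sum of the singleton cuts, weighted by $\frac12$ in the first block and by $\frac v2$ in the second. It therefore belongs to $\mathcal K$.

The triples $(u,v,c)$ with $D_N(u,v,c)\in\mathcal K$ for all $N$ form a closed convex cone. They satisfy $2c\ge\max\{u,v\}$ by the triangle inequality. Hence $c_{\mathcal K}$ is well defined and convex, and

$$\tfrac12\le c_{\mathcal K}(v)\le\tfrac{1+v}2\qquad(v\ge0).$$

These bounds and convexity imply that $c_{\mathcal K}$ is continuous and that all its slopes lie in $[0,\frac12]$.

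**The root.** The function $(2-\tau)v-2\alpha c_{\mathcal K}(v)$ has slopes at least $2-\tau-\alpha\ge1$. It equals $-\alpha$ at $v=0$ and is at least $1-\alpha$ at $v=1$. So it has a unique root, which lies in $(0,1]$.

**The examples.** The distance $D_N(1,v,c)$ is a pseudometric whenever $2c\ge\max\{1,v\}$. This gives the first row.

Suppose that $d'\le D_N(1,v,c)\le Kd'$ with $d'$ of negative type. Applying the defining inequality to the vector equal to $+1$ on one block and $-1$ on the other gives $N^2c\ge\binom N2(1+v)/K$. Letting $N\to\infty$, we obtain

$$2c_{\mathcal K}(v)\ge\max\{1,\,v,\,(1+v)/K\}.$$

Equality is witnessed by $d'=D_N(1,v,\frac{1+v}2)/K$. Solving (2) on $[0,1]$ gives the third row, and $K=1$ gives negative type. The class $\ell_1$ is contained in negative type, so its profile is also $\frac{1+v}2$. ∎

### A.2. Proof of Theorem 3.2

We begin with a standard consequence of the triangle inequality.

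**Lemma A.1.** (Ravi et al., 1994) *In any pseudometric space, $(|C|-1)\,d(z,C)\ge\mathrm{div}(C)$ for every point $z$ and nonempty set $C$. Consequently, $\mathrm{div}(C)/(|C|-1)$ is monotone on sets of size at least two.*

*Proof.* Sum $d(y,y')\le d(z,y)+d(z,y')$ over the pairs in $C$. For $z\notin C$ and $|C|\ge2$, this gives $\mathrm{div}(C+z)\ge\frac{|C|}{|C|-1}\mathrm{div}(C)$. ∎

For $n$-subsets $A$ and $O$, put $U=A\cap O$, $V=A\setminus O$, $W=O\setminus A$ and $m=|V|=|W|$. For a set function $g$, define

$$\mathrm{In}_g=\sum_{y\in U}\Delta_g(y\mid A-y)+\frac1m\sum_{y\in V}\sum_{x\in W}\Delta_g(x\mid A-y),\qquad \mathrm{Out}_g=\sum_{y\in A}\Delta_g(y\mid A-y).$$

The double sum is omitted when $m=0$. Both quantities are linear in $g$. Bounding each maximum below by the choice $x=y$ when $y\in U$, and by the average over $W$ when $y\in V$, gives

$$\sum_{y\in A}\max_{x\notin A-y}\Delta_g(x\mid A-y)\ge\mathrm{In}_g.\tag{4}$$

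Call $(p,q)\in[0,1]^2$ *valid* if $\mathrm{In}_{\mathrm{div}}\ge p\,\mathrm{div}(O)+q\,\mathrm{div}(A)$ for all $A,O$. To a valid pair we associate

$$\kappa_n=2-\tau-\alpha q\in[1,2],\qquad \rho_n=\alpha p/\kappa_n .$$

**Lemma A.2.**

*(a) The pair $(1,0)$ is valid for every metric.*

*(b) The pair $(1-\frac1n,1-\frac1n)$ is valid for every negative-type metric.*

*(c) Some pair with $\rho_n\ge\frac{n-3}{n+3}\rho$ is valid for every metric in $\mathcal K$.*

*Proof.* If $m=0$, then $A=O$ and $\mathrm{In}_{\mathrm{div}}=2\,\mathrm{div}(A)$, so the inequality holds for every pair. Let $m\ge1$. Expanding the definition gives

$$\begin{aligned}\mathrm{In}_{\mathrm{div}}&=d(O,A)-\tfrac1m d(V,W)\\&=\mathrm{div}(O)+\mathrm{div}(A)-\mathrm{div}(V)-\mathrm{div}(W)+\big(1-\tfrac1m\big)d(V,W).\end{aligned}\tag{5}$$

(a) Summing Lemma A.1 over $z\in V$ with $C=W$ gives $(1-\frac1m)d(V,W)\ge\mathrm{div}(W)$. Also $\mathrm{div}(A)\ge\mathrm{div}(V)$. Now apply (5).

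(b) Negative type, applied to $\mathbf 1_V-\mathbf 1_W$, gives $d(V,W)\ge\mathrm{div}(V)+\mathrm{div}(W)$. By (5),

$$\mathrm{In}_{\mathrm{div}}\ge\mathrm{div}(O)+\mathrm{div}(A)-\tfrac1m\big(\mathrm{div}(V)+\mathrm{div}(W)\big).$$

Lemma A.1 gives $\mathrm{div}(V)\le\frac{m-1}{n-1}\mathrm{div}(A)\le\frac mn\mathrm{div}(A)$. Likewise $\mathrm{div}(W)\le\frac mn\mathrm{div}(O)$, and the claim follows.

(c) Let $(p_0+q_0v)/2$ be a supporting line of $c_{\mathcal K}$ at $\rho$. By Appendix A.1, $q_0\in[0,1]$ and $p_0\le2c_{\mathcal K}(0)=1$. Put $\kappa_0=2-\tau-\alpha q_0\ge1$. Equation (2) becomes $\rho=\alpha p_0/\kappa_0$, so $p_0>0$.

Map the points of two blocks of size $N$ independently and uniformly into $O$ and $A$, respectively. The expected pullback of $d$ is

$$n^{-2}D_N\big(2\,\mathrm{div}(O),\,2\,\mathrm{div}(A),\,d(O,A)\big).$$

It belongs to $\mathcal K$ for every $N$, by convexity. The triangle inequality in this space gives $d(O,A)\ge\mathrm{div}(A)$. Since $\mathrm{div}(O)>0$, the definition of the profile gives

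$$d(O,A)\ge2\,\mathrm{div}(O)\;c_{\mathcal K}\!\Big(\frac{\mathrm{div}(A)}{\mathrm{div}(O)}\Big)\ge p_0\,\mathrm{div}(O)+q_0\,\mathrm{div}(A).$$

Next, sum $n\,d(x,y)\le d(x,A)+d(y,A)$ over $x\in W$ and $y\in V$:

$$\tfrac nm\,d(V,W)\le d(W,A)+d(V,A)\le d(O,A)+2\,\mathrm{div}(A)\le3\,d(O,A).$$

By the first line of (5), the pair $(p,q)=(1-\frac3n)(p_0,q_0)$ is valid. For this pair, $\kappa_n=\kappa_0+3\alpha q_0/n\le(1+\frac3n)\kappa_0$. Hence $\rho_n\ge\frac{n-3}{n+3}\rho$. ∎

We now turn to the acquisition term.

**Lemma A.3.** *If $\beta\ge\alpha\gamma$, then $\alpha\,\mathrm{In}_\Psi-\mathrm{Out}_\Psi\ge\alpha\gamma\frac{1-e^{-\beta}}{\beta}s(O)-s(A)$.*

*Proof.* Write $w(t)=e^{\beta(t-1)}$ and $f_t(x,y)=\mathbb E\Delta_s(x\mid(A-y)_t)$. Then $\mathrm{In}_\Psi=\int_0^1w(t)I(t)\,dt$, where

$$I(t)=\sum_{x\in U}f_t(x,x)+\frac1m\sum_{y\in V}\sum_{x\in W}f_t(x,y).$$

We claim that $I(t)\ge\gamma(s(O)-F_A(t))$.

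(**Case 1:** $m\ge1$) Let $x\in U$ and $y\in V$. Marginal gains are non-negative, and $\Delta_s(x\mid R)=0$ when $x\in R$. Therefore

$$f_t(x,y)=\sum_{R\subseteq A-x-y}t^{|R|}(1-t)^{n-1-|R|}\Delta_s(x\mid R)\le f_t(x,x),$$

because $f_t(x,x)$ is the same sum taken over all $R\subseteq A-x$. Using (1) and $F_{A-y}\le F_A$, we get

$$I(t)\ge\frac1m\sum_{y\in V}\sum_{x\in O}f_t(x,y)\ge\frac\gamma m\sum_{y\in V}\big(s(O)-F_{A-y}(t)\big)\ge\gamma\big(s(O)-F_A(t)\big).$$

(**Case 2:** $m=0$) For $x\in O=A$, we have $f_t(x,x)\ge(1-t)f_t(x,x)=\mathbb E\Delta_s(x\mid A_t)$. Summing over $x$ and applying (1) proves the claim.

Differentiating the multilinear polynomial that defines $F_A$ gives $F_A'(t)=\sum_{y\in A}f_t(y,y)$. Thus $\mathrm{Out}_\Psi=\int_0^1wF_A'$. Since $\alpha\gamma\le\beta$, $F_A\ge0$ and $w'=\beta w$,

$$\alpha\,\mathrm{In}_\Psi-\mathrm{Out}_\Psi\ge\alpha\gamma\,s(O)\int_0^1w-\int_0^1(wF_A)'=\alpha\gamma\frac{1-e^{-\beta}}\beta s(O)-s(A).\qquad∎$$

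*Proof of Theorem 3.2.* Take a valid pair from Lemma A.2, and let $\beta\ge\alpha\gamma$ and $\kappa\ge\kappa_n$. Define

$$\Gamma=\alpha\gamma\frac{1-e^{-\beta}}{\beta}s(O)+\alpha\,\ell(O)+\frac{\alpha p}{\kappa}\lambda\,\mathrm{div}(O).$$

For the modular term, $\mathrm{In}_\ell=\ell(O)$ and $\mathrm{Out}_\ell=\ell(A)$. For the diversity term, the identity $\sum_{y\in A}\mathrm{div}(A-y)=(n-2)\,\mathrm{div}(A)$ gives

$$\mathrm{In}_{\mathrm{div}_\sigma}=\mathrm{In}_{\mathrm{div}}-\sigma\,\mathrm{div}(A),\qquad \mathrm{Out}_{\mathrm{div}_\sigma}=(2-\sigma)\,\mathrm{div}(A).$$

By validity,

$$\alpha\,\mathrm{In}_{\mathrm{div}_\sigma}-\mathrm{Out}_{\mathrm{div}_\sigma}\ge\alpha p\,\mathrm{div}(O)-\kappa_n\,\mathrm{div}(A).$$

Combining these facts with Lemma A.3 and (4), we obtain, for every $n$-subset $A$,

$$\sum_{y\in A}\Big[\alpha\max_{x\notin A-y}\Delta_H(x\mid A-y)-\Delta_H(y\mid A-y)\Big]\ge\Gamma-a(A).\tag{6}$$

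Let $r_j=\Delta_H(\cdot\mid A_j-y_j)$, so that $H(A_{j+1})-H(A_j)=r_j(x_j)-r_j(y_j)$. Given $A_j$, the element $y_j$ is uniform in $A_j$. Average accuracy and (6) therefore yield

$$\mathbb E\,H(A_T)-H(A_0)\ge\sum_{j<T}\mathbb E\big[\alpha\max r_j-r_j(y_j)\big]-T\xi\ge\frac Tn\big(\Gamma-\mathbb E\,a(\hat B)\big)-T\xi .$$

It remains to bound $H$. For an $n$-subset $A$, we have $F_A(t)\le(1-(1-t)^n)s(A)$, so $\Psi(A)\le h_n\,s(A)$. Also $\mathrm{div}_\sigma(A)=\mathrm{div}(A)$ and $\kappa\ge1$. Hence $0\le H(A)\le h_n\,a(A)$, and the left side above is at most $h_n\,\mathbb E\,a(\hat B)$. Rearranging,

$$\mathbb E\,a(\hat B)\ge\frac{T}{T+nh_n}(\Gamma-n\xi)\ge(1-\epsilon)\Gamma-n\xi .\qquad∎$$

### A.3. Proof of Theorem 3.3

**The instance.** Choose an $n$-subset $O$, and call the other candidates *decoys*. Put $\delta=D/\binom n2$, $c=c_{\mathcal K}(\rho)\le1$ and $\omega=1-\alpha\gamma/n$.

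Distinct candidates have distance $\delta$ within $O$, $\rho\delta$ among the decoys, and $c\delta$ across the two groups. This is a restriction of $\delta D_N(1,\rho,c)$, so it is a metric in $\mathcal K$. Let $\ell$ equal $L/n$ on $O$ and $\alpha L/n$ on the decoys.

Let $g(0)=0$, and let $g$ be affine on $[1,n]$ with $g(1)=\gamma/n$ and $g(n)=1$. Define

$$s(B)=S\Big[1-\omega^{|B\setminus O|}\big(1-g(|B\cap O|)\big)\Big].$$

This function is monotone and vanishes at $\emptyset$. The batch $O$ maximizes each of the three terms of $a$ and has the required values. A batch $B$ of at most $n$ decoys satisfies

$$a(B)\le(1-\omega^n)S+\alpha L+\rho\lambda D.\tag{7}$$

**Lemma A.4.** *The function $s$ has submodularity ratio at least $\gamma$.*

*Proof.* For integers $0\le j<j'\le n$,

$$(j'-j)\big(g(j+1)-g(j)\big)\ge\gamma\big(g(j')-g(j)\big).$$

For $j\ge1$ this holds because $g$ is affine on $[1,n]$. For $j=0$ it follows from $g(j')\le j'/n$.

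Let $R,P$ be disjoint. Let $k,j$ count the decoys and the elements of $O$ in $R$, and let $k',j'$ be the corresponding counts for $R\cup P$. Then

$$s(R\cup P)-s(R)=S(\omega^k-\omega^{k'})(1-g(j))+S\omega^{k'}\big(g(j')-g(j)\big).$$

Since $\omega^k-\omega^{k'}\le(k'-k)(1-\omega)\omega^k$, the first term is at most $\sum_{x\in P\setminus O}\Delta_s(x\mid R)$. Since $\omega^{k'}\le\omega^k$, the second is at most $\gamma^{-1}\sum_{x\in P\cap O}\Delta_s(x\mid R)$. ∎

**Lemma A.5.** *If $Y$ contains only decoys, then every decoy outside $Y$ is an $\alpha$-approximate answer to every subproblem on $Y$.*

*Proof.* All decoys $x\notin Y$ have the same non-negative reward. It therefore suffices to compare $x$ with an element $o\in O$. For $R\subseteq Y$,

$$\Delta_s(x\mid R)=S\omega^{|R|}\frac{\alpha\gamma}n=\alpha\,\Delta_s(o\mid R),\qquad \ell(x)=\alpha\,\ell(o).$$

Adding a point at distance $\rho\delta/2$ from every element of $Y$ is a metric extension. Hence $b\le\frac12\sigma\rho\delta\sum_yv_y$. By (2),

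$$r(x)-\alpha r(o)=\delta(\rho-\alpha c)\sum_yv_y-(1-\alpha)b\ge\delta\Big(\rho-\alpha c-\frac{\tau\rho}2\Big)\sum_yv_y=0.\qquad∎$$

*Proof of Theorem 3.3.* Order the labels, and let the solver return the first $\alpha$-approximate answer. Consider also the *null instance*, in which every candidate is a decoy. There the solver returns the first label outside $Y$.

Fix the algorithm's random choices, and let $Z$ be the set of at most $Q$ candidates occurring in its run on the null instance. Suppose that $Z\cap O=\emptyset$. We claim by induction that the run on the instance defined by $O$ is identical. Every evaluation involves only decoys, so it returns the same value. In every subproblem, $Y$ and the first label outside $Y$ lie in $Z$. By Lemma A.5, the solver returns that same label. Thus the output consists of decoys and satisfies (7).

For a uniformly random $O$, the probability that $Z\cap O\ne\emptyset$ is at most $Qn/|\mathcal X|$. In that event, the output has value at most $a(O)$. The claimed bound therefore holds on average over $O$ and the algorithm's random choices, and hence for some fixed $O$. ∎

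### A.4. Proof of Theorem 3.5

We use the following known inequality. A proof is also given in Appendix A.3.2 of Lee et al. (2024).

**Lemma A.6.** (Borodin et al., 2017) *Let $|O|=n$, $|B|=i$ with $1\le i<n$, and $W=O\setminus B$. If $|W|>1$, then*

$$d(B,W)\ge\frac{i|W|}{n(n-1)}\,\mathrm{div}(O).$$

The inequality is trivial for $i=0$. It also holds when $|W|=1$. In that case $B\subset O$ and $i=n-1$, and Lemma A.1 gives $\mathrm{div}(O)=\mathrm{div}(B)+d(B,W)\le(n-1)\,d(B,W)$.

*Proof of Theorem 3.5.* Write $s_i=s(G_i)$ and $d_i=\mathrm{div}(G_i)$. Average $r_i$ over the nonempty set $O\setminus G_i$, which has at most $n$ elements. By (1), the non-negativity of marginal gains, and Lemma A.6,

$$\max r_i\ge\frac{\gamma w_i}n\big(s(O)-s_i\big)+\lambda v_i\Big(\frac{i\,\mathrm{div}(O)}{n(n-1)}-b_i\Big).$$

The solver's answer has reward $w_i(s_{i+1}-s_i)+\lambda v_i(d_{i+1}-d_i-b_i)$, and this is at least $\alpha\max r_i$. Using $\alpha\gamma\le\beta$ and $s_i\ge0$, we obtain

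$$w_i\Big(s_{i+1}-\big(1-\tfrac\beta n\big)s_i\Big)+\lambda v_i\big(d_{i+1}-d_i-(1-\alpha)b_i\big)\ge\frac{\alpha\gamma w_i}{n}s(O)+\frac{\alpha\,i\,v_i}{n(n-1)}\lambda\,\mathrm{div}(O).\tag{8}$$

We have $w_{i-1}=(1-\frac\beta n)w_i$ for $i\ge1$, and $v_{i-1}=(1+\frac\tau{i-1})v_i$ for $i\ge2$. Also $s_0=d_0=d_1=0$. Hence the left sides of (8), summed over $0\le i\le n-1$, telescope to $s_n+\lambda d_n=a(G_n)$.

On the right side, $\sum_iw_i=\frac n\beta\big(1-(1-\frac\beta n)^n\big)$. For $i\ge2$, the recurrence for $v_i$ gives

$$(2-\tau)\,i\,v_i=i(i+1)v_i-(i-1)\,i\,v_{i-1}.$$

Since $v_1\le\prod_{j=1}^{n-2}(1+\frac1j)=n-1$, it follows that

$$(2-\tau)\sum_{i=1}^{n-1}i\,v_i=n(n-1)-\tau v_1\ge n(n-1)\Big(1-\frac\tau n\Big).$$

Substituting the two sums completes the proof. ∎

### A.5. Connection to Prior Bounds

Table 2 lists the factors on the acquisition and diversity terms as $n\to\infty$ and $\epsilon\to0$. The rows with $\sigma=0$ are the direct comparison with Lee et al. (2024), since their rewards involve no subtracted baseline. By Theorem 3.3, each of the last four rows is optimal in its model.

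**Table 2.** Bounds for diversified subset selection.

| Result | Metrics | Assumption | Factor on $s$ | Factor on $\mathrm{div}$ |
|---|---|---|---|---|
| Borodin et al. (2017) | all | $\alpha=\gamma=1$ | $1/2$ | $1/2$ |
| Cevallos et al. (2016) | negative type | $\alpha=\gamma=1$ | $1-1/e$ | $1$ |
| Lee et al. (2024) | all | $\sigma=0$ | $\alpha\gamma/2$ | $\alpha\gamma/2$ |
| Theorems 3.2, 3.5 | all | $\sigma=0$ | $1-e^{-\alpha\gamma}$ | $\alpha/2$ |
| Theorems 3.2, 3.5 | all | $\sigma=1$ | $1-e^{-\alpha\gamma}$ | $\alpha/(1+\alpha)$ |
| Theorem 3.2 | negative type | $\sigma=0$ | $1-e^{-\alpha\gamma}$ | $\alpha/(2-\alpha)$ |
| Theorem 3.2 | negative type | $\sigma=1$ | $1-e^{-\alpha\gamma}$ | $\alpha$ |
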